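\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vecc}{\mathrm{vec}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{A Short Entrywise Proof of the Error Bound for the\\
Sparse Principal Hessian Matrix Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interactions in a high-dimensional regression can be located through a sparse
estimate of the principal Hessian matrix. Tang, Fang and Dong state that their
$\ell_1$-penalized estimator has $\ell_1$ error at most $4\lambda q/\gamma^2$.
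Here $q$ is the sparsity, $\gamma$ is a restricted eigenvalue, and the penalty
$\lambda$ is at least four times the largest absolute entry of the gradient of
the loss at the truth. We give a proof of a few lines that shortens the standard
Lasso argument: it adds up scalar inequalities, and needs no auxiliary lemma and
no inequality between norms. Under the same hypotheses it yields
$4\lambda q/(3\gamma)$, and we show that the constant $4/3$ is optimal. Hence the
printed bound is true when $\gamma\le3$, and has a counterexample for every
$\gamma>3$. We also deduce versions of the accompanying consistency and support
recovery theorems. These assume exponential-type tails, bounds on the growth of
the dimension and on the size of the true matrix, and a restricted eigenvalue or
an irrepresentable condition, respectively.
\end{abstract}

\section{Introduction}

Two explanatory variables interact when the effect of one on the response depends
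on the level of the other. In a quadratic regression, all such effects are
recorded in the expected second derivative of the mean function, the principal
Hessian matrix of \citet{Li1992}. \citet{TFD2019} estimate this matrix by
minimizing a quadratic loss with an $\ell_1$ penalty, so that no hierarchy between
main effects and interactions has to be assumed. \citet{WJZ2019} study essentially
the same estimator under an irrepresentable condition.

The central guarantee in \citet{TFD2019} is their Theorem~1, a deterministic
$\ell_1$ error bound under a restricted eigenvalue condition. They reach it
through two lemmas, a cone inclusion and an oracle inequality. This route comes
from the theory of the Lasso; see \citet{BRT2009}, \citet{vdGB2009} and
\citet{BvdG2011}. The shortest versions known to us start from a global
optimality inequality. They bound the noise by H\"older's inequality, split the
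penalty by the triangle inequality, and check the cone constraint. They then
combine the restricted eigenvalue with the Cauchy--Schwarz inequality, and remove
the resulting square root. \citet[Section~1.3]{vdG2014} sets out the tools of this
argument one by one, and \citet{SZ2012} obtain from it the best constant that we
know of.

In this paper, we carry out the argument entry by entry. The first-order condition
for a single entry takes the place of the global optimality inequality, H\"older's
inequality and the triangle inequality. The scalar bound
$\gamma t^2\ge2\lambda|t|-\lambda^2/\gamma$ takes the place of the
Cauchy--Schwarz step and the removal of the square root. What remains is an upper
and a lower bound for one quadratic form, and the theorem is their difference. The
complete proof is in Appendix~\ref{a:main}.

The ingredients have precedents. The entrywise sign information that we use
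underlies the sign-restricted cone of \citet{YZ2010}. Its summed form is standard;
see \citet[inequality~(1.2)]{vdG2014}. The constant that we obtain agrees with that
of \citet[Section~3.1]{SZ2012} for the Lasso, which they prove under the weaker
compatibility condition. Thus our proof is a streamlining of an argument that was
already short, and the saving is a few steps rather than a new principle. We also
show that the constant is optimal for this matrix estimator. This is needed to
settle the theorem at full strength, because its printed form has the wrong power
of $\gamma$. For other examples on the tightness of Lasso bounds, see
\citet{vdG2017}.

Section~\ref{s2} defines the estimator. Section~\ref{s3} states the error bound
and its optimality, followed by asymptotic consequences under further conditions.
All proofs are collected in the Appendix. Statements of \citet{TFD2019} are
quoted from the arXiv version.

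\section{Methods}\label{s2}

\subsection{Principal Hessian Matrix}

Let $Y$ be a response, and let $X\in\RR^p$ be centered with invertible covariance
matrix $\Sigma$. The target of estimation is
\begin{equation}\label{eq:target}
\Psi^*=\Sigma^{-1}\Sigma_{YXX}\Sigma^{-1},\qquad
\Sigma_{YXX}=\EE\{(Y-\EE Y)XX^\T\}.
\end{equation}
For Gaussian $X$, this is the expected Hessian of $\EE(Y\mid X)$ \citep{Li1992}.
We write $\cU$ for the support of $\Psi^*$ and $q=|\cU|$. Our non-asymptotic
results do not use (\ref{eq:target}).

For matrices, $\langle A,B\rangle=\sum_{j,k}A_{jk}B_{jk}$. The norms $\|A\|_1$,
$\|A\|_F$ and $\|A\|_\infty$ are the entrywise $\ell_1$, $\ell_2$ and maximum
norms, and $\|A\|_L=\max_k\sum_j|A_{jk}|$ is the largest absolute column sum. The
matrix $A_\cU$ agrees with $A$ on $\cU$ and vanishes elsewhere.

\subsection{Sparse Estimation}

Given data $(y_i,x_i)_{i=1}^n$, put $S=n^{-1}\sum_ix_ix_i^\T$ and
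$Q=n^{-1}\sum_i(y_i-\bar y)x_ix_i^\T$. For $\lambda>0$, let $\hPsi$ be any
minimizer over $\RR^{p\times p}$ of
\begin{equation}\label{eq:est}
F(\Psi)=\tfrac12\langle\Psi,S\Psi S\rangle-\langle\Psi,Q\rangle+\lambda\|\Psi\|_1 .
\end{equation}
This is the estimator of \citet{TFD2019}. Its quadratic term is a sum of squares:
\begin{equation}\label{eq:psd}
\langle A,SAS\rangle=\vecc(A)^\T(S\otimes S)\vecc(A)
=n^{-2}\sum_{i,l}(x_i^\T Ax_l)^2\ge0 .
\end{equation}
Since $\langle\Psi,Q\rangle$ is a linear combination of the numbers
$x_i^\T\Psi x_i$, the unpenalized part of $F$ is bounded below, and a minimizer
exists. We measure the noise by
\[
w=\|S\Psi^*S-Q\|_\infty .
\]

\section{Theoretical Analysis}\label{s3}

\subsection{Non-asymptotic Results}

The following is Condition~2 of \citet{TFD2019}. We write their cone
$\|A_{\cU^c}\|_1\le3\|A_\cU\|_1$ in an equivalent form.

\begin{condition}\label{con:re}
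(Restricted eigenvalue condition) For some $\gamma>0$, we have
$\langle A,SAS\rangle\ge\gamma\|A\|_F^2$ whenever $\|A\|_1\le4\|A_\cU\|_1$.
\end{condition}

\begin{theorem}\label{tm:1}
If Condition~\ref{con:re} holds and $w\le\lambda/2$, then every minimizer of
(\ref{eq:est}) satisfies
\[
\|\hPsi-\Psi^*\|_1\le\frac{\lambda^2q}{(\lambda-w)\gamma}.
\]
In particular, if $2w\le\lambda/2$, as assumed by \citet{TFD2019}, then
$\|\hPsi-\Psi^*\|_1\le4\lambda q/(3\gamma)$.
\end{theorem}

With $\Delta=\hPsi-\Psi^*$, the proof consists of the two bounds
\[
2\lambda\|\Delta_\cU\|_1-\lambda^2q/\gamma
\;\le\;\langle\Delta,S\Delta S\rangle
\;\le\;2\lambda\|\Delta_\cU\|_1-(\lambda-w)\|\Delta\|_1 ,
\]
whose first terms cancel. The next result shows that this short route loses
nothing in the worst case.

\begin{proposition}\label{prop:sharp}
Let $\lambda,\gamma>0$ and $1<\theta<4/3$. There are a data set and a symmetric
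$\Psi^*$ with $q=2$ such that Condition~\ref{con:re} holds, $w=\lambda/4$, and the
unique minimizer of (\ref{eq:est}) has
$\|\hPsi-\Psi^*\|_1=\theta\lambda q/\gamma$.
\end{proposition}

We can now compare with the printed bound $4\lambda q/\gamma^2$. For $\gamma\le3$
it follows from Theorem~\ref{tm:1}, because $4/(3\gamma)\le4/\gamma^2$. For every
$\gamma>3$ it is false, by Proposition~\ref{prop:sharp} with $\theta>4/\gamma$. So
Theorem~\ref{tm:1} proves the printed statement for every $\gamma$ for which that
statement is true. The likely intention was to have the same power of $\gamma$ in
the condition and in the bound. Theorem~\ref{tm:1} proves that version for all
$\gamma>0$, with a constant three times smaller.

\subsection{Asymptotic Results}

Let $n,p\to\infty$, allow the distribution to depend on $n$, and put
$\delta=\sqrt{\log p/n}$.

\begin{condition}\label{con:tail}
The observations are independent copies of $(Y,X)$, and $\Psi^*$ is given by
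(\ref{eq:target}). Moreover:
\begin{enumerate}
\item[C1.] For fixed $b,c>0$, each $Z\in\{Y,X_1,\dots,X_p\}$ satisfies
$\PP(|Z|>t)\le2\exp\{-(t/b)^c\}$ for all $t>0$.
\item[C2.] $\log p=O(n^\eta)$ for a fixed $\eta<c/(c+6)$.
\item[C3.] $\|\Psi^*\|_1=O(1/\delta)$ and $\|\Psi^*\Sigma\|_L=O(1)$.
\end{enumerate}
\end{condition}

The tail assumption of \citet{TFD2019} implies C1, and C2 makes their growth
exponent explicit. Their Theorem~2 states C3 with the maximum norm in both places.
The two versions are equivalent when $q$ is bounded, since $\Psi^*$ and each column
of $\Psi^*\Sigma$ have at most $q$ nonzero entries. For unbounded $q$ ours is more
restrictive, and we do not prove the maximum norm version.

\begin{lemma}\label{la:noise}
Under Condition~\ref{con:tail}, there is a constant $K_0$ such that
$\|S-\Sigma\|_\infty\le K_0\delta$ and $w\le K_0\delta$ with probability tending
to one.
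\end{lemma}

\begin{theorem}\label{tm:2}
Assume Condition~\ref{con:tail}, and let $\lambda=C\delta$ with a constant
$C\ge2K_0$. If Condition~\ref{con:re} holds for a fixed $\gamma$ with probability
tending to one, then $\|\hPsi-\Psi^*\|_1=O_p(q\sqrt{\log p/n})$. The assumption on
Condition~\ref{con:re} is met if $q\delta\to0$ and the smallest eigenvalue of
$\Sigma$ is bounded away from zero.
\end{theorem}

\citet{TFD2019} discuss the restricted eigenvalue condition before their Theorem~2
but leave it out of the statement. It cannot simply be dropped. Take $p=n$,
$X\sim N(0,n^{-2}I)$ and $Y=X_1X_2$. Then $\|Q\|_\infty<\lambda$ with probability
tending to one, which forces $\hPsi=0$, whereas $\|\Psi^*\|_1=2$.

For support recovery, partition $\Lambda=S\otimes S$ into blocks $\Lambda_{ij}$,
with index $1$ for $\cU$ and index $2$ for $\cU^c$.

\begin{condition}\label{con:irr}
(Irrepresentable condition) The block $\Lambda_{11}$ is invertible, and
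$\|\Lambda_{11}^{-1}\Lambda_{12}\|_L\le1-\alpha$ for a fixed $\alpha\in(0,1]$.
\end{condition}

\begin{theorem}\label{tm:3}
If Condition~\ref{con:irr} holds and $w\le\alpha\lambda/2$, then every minimizer of
(\ref{eq:est}) satisfies
\[
\hPsi_{\cU^c}=0,\qquad
\|\hPsi-\Psi^*\|_\infty\le(\lambda+w)\|\Lambda_{11}^{-1}\|_L .
\]
These conclusions hold with probability tending to one if Condition~\ref{con:tail}
is satisfied, Condition~\ref{con:irr} holds with probability tending to one, and
$\lambda=C\delta$ with $C\ge2K_0/\alpha$.
\end{theorem}

Consequently, every entry of $\Psi^*$ whose modulus exceeds
$(\lambda+w)\|\Lambda_{11}^{-1}\|_L$ is detected with the correct sign. This is not
verbatim Theorem~3 of \citet{TFD2019}. Its asymptotic part uses C2 and C3, and the
threshold has $\lambda+w$ and the column sum norm where theirs has $\lambda$ and
the maximum norm.

\appendix
\section{Appendix: Proofs}

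\subsection{Proof of Theorem~\ref{tm:1}}\label{a:main}

Let $G=S\hPsi S-Q$ be the gradient of the smooth part of $F$ at $\hPsi$. Moving a
single entry of $\hPsi$ up or down cannot decrease $F$, so
\begin{equation}\label{eq:foc}
|G_{jk}|\le\lambda,\qquad G_{jk}\hPsi_{jk}=-\lambda|\hPsi_{jk}| .
\end{equation}
Put $\Delta=\hPsi-\Psi^*$ and $R=S\Delta S$. Each entry of $R$ is within $w$ of the
corresponding entry of $G$, and $\Delta=\hPsi$ outside $\cU$. Hence
\begin{equation}\label{eq:entry}
|R_{jk}|\le\lambda+w\ \text{ on }\cU,\qquad
R_{jk}\Delta_{jk}\le-(\lambda-w)|\Delta_{jk}|\ \text{ outside }\cU .
\end{equation}
Adding up the products $R_{jk}\Delta_{jk}$ gives
\begin{equation}\label{eq:up}
\langle\Delta,R\rangle\le2\lambda\|\Delta_\cU\|_1-(\lambda-w)\|\Delta\|_1 .
\end{equation}
The left side is nonnegative by (\ref{eq:psd}), and $\lambda-w\ge\lambda/2$, so
$\|\Delta\|_1\le4\|\Delta_\cU\|_1$. Condition~\ref{con:re} and the inequality
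$\gamma t^2\ge2\lambda|t|-\lambda^2/\gamma$, which is
$(\gamma|t|-\lambda)^2\ge0$, now give
\begin{equation}\label{eq:low}
\langle\Delta,R\rangle\ge\sum_{(j,k)\in\cU}\gamma\Delta_{jk}^2
\ge2\lambda\|\Delta_\cU\|_1-\lambda^2q/\gamma .
\end{equation}
Comparing (\ref{eq:up}) with (\ref{eq:low}) yields
$(\lambda-w)\|\Delta\|_1\le\lambda^2q/\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We first construct $S$, $Q$ and $\Psi^*$ for $\lambda=4$ and $\gamma=1$. Put
$h=4(\theta-1)\in(0,4/3)$, and choose an integer $m\ge1$ with $h(3+h/m)<4$. Let
$p=m+2$, let $e_j$ be the $j$th coordinate vector, and define
\[
d=(0,4,h/m,\dots,h/m)^\T,\qquad r=(0,5,-3,\dots,-3)^\T,\qquad g=r-d .
\]
Then $g^\T d=4-h(3+h/m)>0$. Therefore $S=I+gg^\T/(g^\T d)$ satisfies $S\succeq I$,
$Se_1=e_1$ and $Sd=r$. Since $S\otimes S\succeq I$, Condition~\ref{con:re} holds
and $F$ is strictly convex. With $J$ the matrix of ones, set
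\[
\Psi^*=-4(e_1e_2^\T+e_2e_1^\T),\qquad Q=S\Psi^*S+J,\qquad
\hPsi=\Psi^*+e_1d^\T+de_1^\T .
\]
Thus $q=2$ and $w=1$. The matrix $\hPsi$ equals $h/m$ at $(1,k)$ and $(k,1)$ for
$k\ge3$, and vanishes elsewhere. The gradient $G=e_1r^\T+re_1^\T-J$ equals $-4$ at
these positions, $4$ at $(1,2)$ and $(2,1)$, and $-1$ elsewhere. So
(\ref{eq:foc}) holds, which says that $0$ is a subgradient of $F$ at $\hPsi$.
Hence $\hPsi$ is the unique minimizer, and its error is
$2(4+h)=\theta\lambda q/\gamma$.

For general $\lambda$ and $\gamma$, multiply $S$ by $\sqrt\gamma$, multiply $Q$ by
$\lambda/4$, and multiply $\Psi^*$ and $\hPsi$ by $\lambda/(4\gamma)$. This
multiplies $G$ and $w$ by $\lambda/4$, and all the assertions carry over.

Finally, every positive definite $S$ and symmetric $Q$ arise from a data set. Start
with the zero vector and the vectors $e_j+e_k$, $j\le k$. An invertible linear map
turns them into vectors $x_i$ with $n^{-1}\sum_ix_ix_i^\T=S$. The matrices
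$x_ix_i^\T$ span all symmetric matrices, so $Q=n^{-1}\sum_iy_ix_ix_i^\T$ for
suitable $y_i$. The response attached to the zero vector is free, and we choose it
to make $\bar y=0$. \qed

\subsection{Proof of Lemma~\ref{la:noise}}

Here $K$ denotes a constant that may change from line to line, and
$\|\xi\|_{(r)}=(\EE|\xi|^r)^{1/r}$. We use Rosenthal's inequality in the form of
\citet[Theorem~4.1]{Pinelis1994}: for independent centered real variables $\zeta_i$
and $r\ge2$,
\[
\Big\|\sum_i\zeta_i\Big\|_{(r)}\le
K\Big\{\sqrt r\Big(\sum_i\EE\zeta_i^2\Big)^{1/2}
+r\big\|\max_i|\zeta_i|\big\|_{(r)}\Big\},
\]
where $K$ is absolute.

Let $\mu=\EE Y$, and let $\xi$ be one of the variables $Y$, $X_jX_k$ and
$(Y-\mu)X_jX_k$. Integrating the tail bound C1 and applying H\"older's inequality
gives $\|\xi-\EE\xi\|_{(r)}\le Kr^{3/c}$ for $r\ge2$. The sample mean $\bar\xi$
therefore satisfies
\[
\|\bar\xi-\EE\xi\|_{(r)}\le K\sqrt{r/n}\,\big(1+r^{1/2+3/c}n^{1/r-1/2}\big).
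\]
Take $r=3\log p$. By C2 and $r\to\infty$, the bracket tends to one. By Markov's
inequality, $|\bar\xi-\EE\xi|$ exceeds three times its $L^r$ norm with probability
at most $3^{-r}\le p^{-3}$. There are at most $2p^2+1$ choices of $\xi$, so with
probability tending to one all of them satisfy $|\bar\xi-\EE\xi|\le K\delta$.

On this event, $D=S-\Sigma$ has $\|D\|_\infty\le K\delta$. Also
$\|\Sigma\|_\infty\le K$ by C1, so $\|S\|_\infty\le K$. The identity
$Q=n^{-1}\sum_i(y_i-\mu)x_ix_i^\T-(\bar y-\mu)S$ then gives
$\|Q-\Sigma_{YXX}\|_\infty\le K\delta$. By (\ref{eq:target}),
\[
S\Psi^*S-\Sigma_{YXX}=D\Psi^*\Sigma+(D\Psi^*\Sigma)^\T+D\Psi^*D .
\]
Every entry of the right side has modulus at most
$2\|D\|_\infty\|\Psi^*\Sigma\|_L+\|D\|_\infty^2\|\Psi^*\|_1$, which is at most
$K\delta$ by C3. Hence $w\le K\delta$. \qed

\subsection{Proof of Theorem~\ref{tm:2}}

By Lemma~\ref{la:noise}, $w\le\lambda/2$ with probability tending to one.
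Theorem~\ref{tm:1} then gives $\|\hPsi-\Psi^*\|_1\le2Cq\delta/\gamma$.

For the last assertion we use the perturbation argument of
\citet[Section~10.1]{vdGB2009}. Suppose that $\Sigma\succeq\kappa I$ for a fixed
$\kappa>0$. On the event of Lemma~\ref{la:noise},
$\|S\otimes S-\Sigma\otimes\Sigma\|_\infty\le K\delta$. If
$\|A\|_1\le4\|A_\cU\|_1$, then $\|A\|_1^2\le16q\|A\|_F^2$, and so
\[
\langle A,SAS\rangle\ge\kappa^2\|A\|_F^2-K\delta\|A\|_1^2
\ge(\kappa^2-16Kq\delta)\|A\|_F^2 .
\]
When $q\delta\to0$, this gives Condition~\ref{con:re} with $\gamma=\kappa^2/2$ for
all large $n$. \qed

\subsection{Proof of Theorem~\ref{tm:3}}

The inequalities (\ref{eq:entry}) were derived without Condition~\ref{con:re}. We
add them up again with different weights, following the projection idea of
\citet[Lemma~6.1]{vdGB2009}. Regard $\Delta=(\Delta_1,\Delta_2)$ and
$R=\Lambda\Delta=(R_1,R_2)$ as partitioned vectors, and put
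\[
v=(v_1,v_2)=(-\Lambda_{11}^{-1}\Lambda_{12}\Delta_2,\ \Delta_2).
\]
The vector $\Lambda v$ vanishes on $\cU$, and $\Delta-v$ vanishes outside $\cU$.
Thus $v^\T R=v^\T\Lambda v\ge0$. Since $\|v_1\|_1\le(1-\alpha)\|\Delta_2\|_1$, it
follows from (\ref{eq:entry}) and $w\le\alpha\lambda/2$ that
\[
0\le v^\T R\le\{(1-\alpha)(\lambda+w)-(\lambda-w)\}\|\Delta_2\|_1
\le-\tfrac12\alpha^2\lambda\|\Delta_2\|_1 .
\]
Hence $\Delta_2=0$ and $\Delta_1=\Lambda_{11}^{-1}R_1$. The maximum norm bound
follows from $\|R_1\|_\infty\le\lambda+w$ and the symmetry of $\Lambda_{11}^{-1}$.
The asymptotic assertion follows from Lemma~\ref{la:noise}. \qed

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{BRT2009}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009). Simultaneous analysis of
Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG2011}
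B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional
Data}. Springer.

\bibitem[Li(1992)]{Li1992}
Li, K.-C. (1992). On principal Hessian directions for data visualization and
dimension reduction: another application of Stein's lemma. \emph{Journal of the
American Statistical Association} 87, 1025--1039.

\bibitem[Pinelis(1994)]{Pinelis1994}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Annals of Probability} 22, 1679--1706.

\bibitem[Sun and Zhang(2012)]{SZ2012}
Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression.
\emph{Biometrika} 99, 879--898.

\bibitem[Tang et al.(2019)]{TFD2019}
Tang, C.~Y., Fang, E.~X. and Dong, Y. (2019). High-dimensional interactions
detection with sparse principal Hessian matrix. arXiv:1901.07970. Published in
\emph{Journal of Machine Learning Research} 21(19), 1--25, 2020.

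\bibitem[van de Geer(2014)]{vdG2014}
van de Geer, S. (2014). Statistical theory for high-dimensional models.
arXiv:1409.8557.

\bibitem[van de Geer(2017)]{vdG2017}
van de Geer, S. (2017). Some exercises with the Lasso and its compatibility
constant. arXiv:1701.03326.

\bibitem[van de Geer and B\"uhlmann(2009)]{vdGB2009}
van de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle
results for the Lasso. \emph{Electronic Journal of Statistics} 3, 1360--1392.

\bibitem[Wang et al.(2019)]{WJZ2019}
Wang, C., Jiang, B. and Zhu, L. (2019). Penalized interaction estimation for
ultrahigh dimensional quadratic regression. arXiv:1901.07147.

\bibitem[Ye and Zhang(2010)]{YZ2010}
Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector
for the $\ell_q$ loss in $\ell_r$ balls. \emph{Journal of Machine Learning
Research} 11, 3519--3540.

\end{thebibliography}

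\end{document}
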